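# Trading Hidden Particles for Small Quantum Numbers With Smith Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Observed particle reactions, written as an integer matrix $R$, can be explained by conservation laws together with hidden particles. Schulte showed that a maximally strict explanation needs hidden particles exactly when the Smith Normal Form of $R$ has an entry greater than 1. We determine how many it needs when the quantum numbers have to be small.

Suppose that $R$ has full column rank, that $d\ge1$ of its Smith entries exceed 1, and that their product is $\tau$. For every $h\ge d$ we construct in polynomial time a maximally strict model with $h$ hidden particles and quantum numbers at most $5\tau^{1/h}$. No such model has all its quantum numbers below $\tau^{1/h}/\sqrt h$. For every bound $K\ge1$ on the quantum numbers, the least number of hidden particles is $\Theta(d+v+e)$ in the worst case over data with the given Smith form, with absolute constants. Here $v$ comes from Hadamard's inequality, and $e$ is an explicit counting term in the ratios of the Smith entries.

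Both results extend to data with a null space of dimension $c$, in terms of the sizes of the null vectors. The gap in the first result is then polynomial in $c+h$, and the second determines the order of $c$ plus the number of hidden particles.

## 1 Introduction: Hidden Particles and the Size of Quantum Numbers

A conservation law assigns an integer, called a quantum number, to each particle, and it forbids every reaction that changes the total. Some patterns of observed and unobserved reactions cannot be explained by laws on the detected particles alone. They can be explained once undetected particles are allowed to carry off part of the total.

Such an explanation has two costs: the number of particles it postulates, and the size of the quantum numbers it assigns. The baryon and lepton numbers of familiar particles are $0$ or $\pm1$, and a model with enormous quantum numbers would hardly count as simple. This paper studies how one cost can be exchanged for the other.

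**Task Description and Approach.** We work in the matrix search framework of [Valdés-Pérez *et al.*, 1993], with the selection criterion of [Schulte, 2009]. A model is *maximally strict* if it allows the observed reactions and as few others as possible. Schulte's main theorem uses the Smith Normal Form (SNF) of the data to decide whether such a model needs hidden particles. That paper leaves open how to minimize their number and how to choose simple quantum numbers.

We treat the two questions together. Our constructions start from a model read off the SNF. One spreads its large entries evenly over a prescribed number of hidden particles. The other reduces them below a prescribed bound by adding hidden particles.

**Evaluation.** We measure the constructions against lower bounds that apply to all models. There are three obstructions to a small model:

- *Rank:* the group of forbidden reactions needs enough generators.
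- *Volume:* small matrices have small determinants.
- *Counting:* there are few small models.

We show that in the worst case, up to an absolute constant, there are no others. We report no experiments.

**Related Work.** Simple laws without hidden particles are sought in [Valdés-Pérez, 1994; Schulte and Drew, 2010]. With unbounded quantum numbers, the least number of hidden particles follows directly from Smith's theorem. The underlying correspondence is standard in work on discrete symmetries [Petersen *et al.*, 2009], and we claim no novelty for that count.

Chains of doublings produce large symmetry groups from small charges [Ivanov *et al.*, 2012; Kaplan and Rattazzi, 2016]. They also reduce coefficients in integer programs [Knop *et al.*, 2018]; see [Aardal and Wolsey, 2007] for another use of auxiliary variables there. Such chains cost a number of variables proportional to the bit length of the coefficients.

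A logarithmic factor can be saved for a single number, as first seen in the extremal matrices of [Alon and Vu, 1997]. Shitov realized a prescribed determinant by a binary matrix of optimal leading order. That result is described and strengthened in [arXiv:2612.28495], and it essentially covers the case of one detected particle and quantum numbers $0,\pm1$. Our use of Horner's rule parallels the encoding of a bounded row in that work. With many detected particles one must realize a whole lattice, and we show that its determinant no longer decides the answer.

For Smith forms $\mathrm{diag}(I,\nu I)$ in fixed dimension, [Gao, 2026] constructs integer matrices that approximate any prescribed direction as $\nu\to\infty$. This makes effective an argument of Nilsson based on Hecke points. Our balancing step controls only the size of the entries, but it handles every Smith form with a constant independent of the dimension. It is an integer analogue of the degree balancing for polynomial matrices in [Rosenbrock, 1970]. Counting lower bounds go back to [Shannon, 1949], and the transposition of linear programs is classical; compare [Pippenger, 1980].

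**Contributions.** Let $c$ be the dimension of the null space of the data.

1. For every data set and every feasible number $h$ of hidden particles, we find the least possible size of the quantum numbers within a factor polynomial in $c+h$. The factor is $5\sqrt h$ when $c=0$.
2. For every bound on the quantum numbers, we find the worst-case order of $c$ plus the number of hidden particles, given the SNF and a bound on the size of the null vectors. When $c=0$, this is the worst-case order of the number of hidden particles for each SNF.
3. For a fixed bound on the quantum numbers, we give an asymptotic formula with exact leading constant. It holds for every data set whose number of detected particles is below a threshold, and the threshold is sharp.

**Paper Organization.** Sections 2 and 3 fix notation and describe the models. Section 4 states the main theorem and the constructions, and Section 5 derives consequences. The appendix contains the remaining proofs.

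## 2 Linear Algebra Background and Notation

Logarithms have base 2, and $\|\cdot\|$ is the maximum norm. A **lattice** is a subgroup of $\mathbb Z^n$. It is **saturated** if it contains every integer vector in its rational span. The lattice generated by the rows of $R$ is $intspan(R)$. A matrix is **$K$-bounded** if its entries are integers of absolute value at most $K$. A square integer matrix is **unimodular** if its determinant is $\pm1$.

**Theorem 1 (Smith)** *Let $R$ be an integer matrix with $n$ columns and rank $r$. There are a basis $\mathbf b_1,\dots,\mathbf b_n$ of $\mathbb Z^n$ and unique positive integers $s_1\mid s_2\mid\dots\mid s_r$ such that $s_1\mathbf b_1,\dots,s_r\mathbf b_r$ is a basis of $intspan(R)$. The product of the $s_i$ is the gcd of the $r\times r$ minors of $R$.*

We call the $s_i$ the **Smith entries**. They and the basis can be computed in polynomial time [Kannan and Bachem, 1979]. We also use the following classical facts.

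- **Hermite.** A full-rank lattice has a unique lower triangular basis matrix, with the basis vectors as columns, such that in each row the entries off the diagonal are nonnegative and smaller than the diagonal entry. The product of the diagonal entries is the index of the lattice [Schrijver, 1986].
- **Hadamard.** A $k\times k$ matrix with row norms $w_i$ has determinant at most $k^{k/2}\prod w_i$ in absolute value.
- **Minkowski.** The successive minima of a full-rank lattice in $\mathbb Z^k$, in the maximum norm, have product at most its index [Cassels, 1959].
- **Sylvester and Paley.** A square 1-bounded matrix $W$ with $W^TW=aI$ exists in order $a$ when $a$ is a power of two, and in order $a+1$ when $a$ is an odd prime [Paley, 1933]. By Kronecker products, one exists in order at most $a^2$ for every integer $a\ge1$.

For an integer $K\ge1$ and a real $D\ge0$, put
$$\lambda=\log(K+1),\qquad v_K(D)=\min\{v\in\mathbb Z_{\ge0}:(K\sqrt v)^v\ge2^D\},$$
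where $0^0=1$. The function $v_K$ is nondecreasing and satisfies $v_K(D+D')\le v_K(D)+v_K(D')$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Hidden Particle Models

A reaction among $n$ detected particles is a vector in $\mathbb Z^n$ that records the net number of each particle consumed. The observed reactions are the rows of an integer **data matrix** $R$. Write $L=intspan(R)$, and exclude the trivial cases $L=0$ and $L=\mathbb Z^n$.

A **model** with $h$ hidden particles is an integer matrix $Q^*=[Q\mid H]$ with $n+h$ columns. Its rows are the laws and its entries are the quantum numbers. It allows the reactions
$$allow(Q^*)=\{\mathbf x\in\mathbb Z^n: Q\mathbf x+H\mathbf z=\mathbf 0\text{ for some }\mathbf z\in\mathbb Z^h\}.$$
The model is **consistent** if it allows every row of $R$. It is **maximally strict** if it is consistent and every consistent model allows all the reactions that it allows.

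We use the following parameters of the data.

- $r$ is the rank of $R$, and $c=n-r$.
- $d$ is the number of Smith entries greater than 1, and $\tau=s_1\cdots s_r$.
- $\mu_1\ge\dots\ge\mu_c\ge1$ are the successive minima, in the maximum norm, of the lattice of integer null vectors of $R$. They are the sizes of the simplest independent laws that involve no hidden particle.
- $\mu=\mu_1\cdots\mu_c$ and $\Delta=\tau\mu$. If $c=0$, then $\mu=1$.

Let $Q_0$ be a matrix whose rows are independent integer null vectors with norms $\mu_1,\dots,\mu_c$. For $h\ge d$, the **Smith model** with $h$ hidden particles consists of the laws $Q_0\mathbf x=\mathbf 0$ and $h$ **hidden rows**:

- For each $s_i>1$ there is a row $f_i(\mathbf x)+s_iz_i=0$. Here $f_i$ is the $i$-th coordinate function of the Smith basis, with its coefficients reduced modulo $s_i$.
- Each of the other $h-d$ hidden particles has a row $z=0$.

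The norms of the hidden rows have product $\tau$. By Theorem 1, the Smith model allows exactly $L$. Every consistent model allows at least $L$, because $allow(Q^*)$ is a group. Therefore *a model is maximally strict if and only if $allow(Q^*)=L$.*

**Example.** Let $R$ be diagonal, with the first $n$ primes on the diagonal. The algorithm of [Schulte, 2009] introduces one hidden particle for each row. Since $d=1$, a single hidden particle suffices, but then the product of all $n$ primes must divide its quantum number. The next section describes the models between these extremes and beyond them.

## 4 Computing Small Maximally Strict Models

**Definition 2** *Let $K_h(R)$ be the least $K$ for which $R$ has a $K$-bounded maximally strict model with $h$ hidden particles. Let $h_K(R)$ be the least $h$ for which it has one.*

**Theorem 3** *Let $R$ be a data matrix with the parameters of Section 3.*

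1. *A maximally strict model with $h$ hidden particles exists if and only if $h\ge d$. For every $h\ge d$,*
$$\frac{\kappa_h}{\max\{\sqrt h,\;c(h+1)\}}\le K_h(R)\le5\kappa_h,\qquad\text{where}\quad\kappa_h=\max_{\substack{0\le j\le c\\h+j\ge1}}(\tau\mu_1\cdots\mu_j)^{1/(h+j)}.$$

2. *Let $K\ge1$ be an integer and $v=v_K(\log\Delta)$. Then*
$$\max\{d,\;v-4c\}\le h_K(R)\le d+(1+o(1))v+17\min\left\{\frac{\log\Delta}{\lambda},\sqrt{\frac{n\log\Delta}{\lambda}}\right\}.$$
*Here $o(1)$ is a bounded function of $v$ alone that tends to $0$ as $v\to\infty$.*

3. *With $K$ and $v$ as in Part 2, put*
$$E=\sum_{1\le i<j\le r}\log\frac{s_j}{s_i}+n\log\mu,\qquad e=\min\left\{\frac{E}{n\lambda},\sqrt{\frac E\lambda}\right\}.$$
*Then*
$$c+h_K(R)=O(c+d+v+e).$$
*Conversely, some data matrix $R'$ with the same $n$, the same Smith entries and $\mu(R')\le\mu$ satisfies*
$$c+h_K(R')=\Omega(c+d+v+e).$$
*If $c=0$, this lower bound holds for all but a fraction $2^{-E/2}$ of the lattices in $\mathbb Z^n$ with these Smith entries.*

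Schulte's criterion is the first sentence of Part 1 with $h=0$. The terms $d$, $v$ and $e$ correspond to the rank, volume and counting obstructions.

**Example.** For $R=\mathrm{diag}(2,128)$ we have $d=2$ and $\kappa_2=16$. The Smith model and its balanced form are
$$\left(\begin{array}{cc|cc}1&0&2&0\\0&1&0&128\end{array}\right)\qquad\text{and}\qquad\left(\begin{array}{cc|cc}8&1&16&0\\-1&0&-2&16\end{array}\right).$$
In the second model, the lower row forces $x_1$ to be even and $z_1=8z_2-x_1/2$. The upper row then reads $x_2+128z_2=0$. So both models allow the same reactions. By Part 1, every maximally strict model with two hidden particles has a quantum number of size at least $16/\sqrt2$.

**The Balancing Algorithm.** The upper bound in Part 1 moves size from the large rows of the Smith model to its small hidden rows. The next proposition supplies the row operations. Absolute values of vectors are taken coordinatewise.

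**Proposition 4** *Let $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_l$ be powers of two, all at least $2$, with $\prod\alpha_i=\prod\beta_j$. There are a unimodular matrix $V$ with columns $\mathbf a_1,\dots,\mathbf a_k,\mathbf p_1,\dots,\mathbf p_l$ and rational vectors $\mathbf g_1,\dots,\mathbf g_l$ with the following properties.*

- *Each $\mathbf p_j-\mathbf g_j$ lies in the rational span of the $\mathbf a_i$.*
- *$\|\mathbf a_i\|\le\alpha_i$ for each $i$.*
- *Every coordinate of $\sum_i|\mathbf a_i|/\alpha_i+2\sum_j\beta_j|\mathbf g_j|$ is at most $9/2$.*

---

**Algorithm 1** Balancing a Maximally Strict Model

*Input:* a data matrix $R$, the matrix $Q_0$, and an integer $h\ge d$.

*Output:* a maximally strict model with $h$ hidden particles, $c+h$ laws and entries at most $5\kappa_h$ in absolute value.

1. Form the Smith model and put $\kappa=\kappa_h$.
2. Call a row *heavy* if its norm is at least $2\kappa$. Call a hidden row *light* if its norm is at most $\kappa$. If no row is heavy, return the model.
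3. For each heavy row, of norm $w_j$, let $\beta_j$ be the largest power of two not exceeding $w_j/\kappa$.
4. For each light row, of norm $\sigma_i$, choose a power of two $1\le\alpha_i<2\kappa/\sigma_i$ so that $\prod\alpha_i=\prod\beta_j$.
5. Select the light rows with $\alpha_i\ge2$, followed by the heavy rows. Multiply this block on the left by the matrix $V$ of Proposition 4. The hidden columns of the selected light rows become $\sigma_i\mathbf a_i$.
6. For every other column, let $y_j$ be its entries in the heavy rows before Step 5. Its selected part now has the form $\sum y_j\mathbf g_j+\sum t_i\sigma_i\mathbf a_i$. Subtract integer multiples of the columns $\sigma_i\mathbf a_i$ to make all $|t_i|\le1/2$. Return the model.

---

**Compression.** For Parts 2 and 3 we compute large linear forms with small coefficients. A **program** of length $t$ for an integer matrix $C$ is an identity
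$$C=X+YU^{-1}Z,$$
where $X,Y,Z,U$ are $K$-bounded and $U$ is unimodular of order $t$. Let $\rho(C)$ be the least length of a program for $C$. Transposing the identity shows that $\rho(C^T)=\rho(C)$.

A program computes $C\mathbf x=X\mathbf x+Y\mathbf u$ from auxiliary variables that satisfy $U\mathbf u=Z\mathbf x$. These variables are integers whenever $\mathbf x$ is an integer vector. Hence a constraint $C\mathbf x=\mathbf 0$, or $\mathbf y=C\mathbf x$ with separate variables $\mathbf y$, can be replaced by $K$-bounded laws at the price of $\rho(C)$ hidden particles. A sequence of $K$-bounded linear assignments is the special case in which $U$ is unit triangular.

**Proposition 5** *Let $C$ have $N$ rows, and let its $i$-th column have norm at most $w_i\ge1$. Put $D=\sum\log w_i$. Then*
$$\rho(C)\le(1+o(1))\,v_K(D)+12\min\{D/\lambda,\sqrt{ND/\lambda}\},$$
*where $o(1)$ is a bounded function of $v_K(D)$ alone that tends to $0$ as $v_K(D)\to\infty$.*

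Apply this to the transpose of the Smith model with $d$ hidden particles. Then $D=\log\Delta$ and $N=n+d\le2n$. Since $12\sqrt2<17$, we obtain the upper bound in Part 2.

**Run-time Analysis.** Given $Q_0$, the models in Parts 1 and 2 can be computed in deterministic time polynomial in the input size and in $h$ or $\log K$, respectively. Algorithm 1 uses only Smith forms, integer linear systems, rounding and comparisons of integer powers. The program in Proposition 5 is explicit once a power of two $a=O(1+D)$ is chosen, and all choices can be tried.

When $c=0$, no matrix $Q_0$ is needed. Otherwise any $c$ independent integer null vectors may be used, with their norms replacing the $\mu_i$ in the upper bounds. Lattice reduction finds such vectors within a factor $2^{c/2}\sqrt n$ of the minima [Lenstra *et al.*, 1982]. For Part 3 we claim only existence.

## 5 Evaluation

### 5.1 Results

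When there are few detected particles, the single number $\Delta$ decides the answer.

**Corollary 6** *Fix $K$ and let $\Delta\to\infty$. If $n=o(\log\Delta/(\log\log\Delta)^2)$, then every sequence of data matrices with these parameters satisfies*
$$h_K(R)=(2+o(1))\frac{\log\Delta}{\log\log\Delta}.$$
*If instead $n(\log\log\Delta)^2/\log\Delta\to\infty$, there are full-rank data with these values of $n$ and $\Delta$ for which $h_K(R)\log\log\Delta/\log\Delta\to\infty$.*

*Proof.* For fixed $K$ we have $v\sim2\log\Delta/\log\log\Delta$. In the first case $c$, $d$ and $\sqrt{n\log\Delta}$ are all $o(v)$, so Part 2 applies. In the second case take the Smith entries $1,\dots,1,\Delta$. Then $E=(n-1)\log\Delta$ and $e/v\to\infty$, so Part 3 applies. ∎

We can also state the worst case in terms of the size of the observed reactions.

**Corollary 7** *Let $n,b\ge2$ and $K\ge1$ be integers. The maximum of $h_K(R)$ over $b$-bounded data matrices with $n$ columns and at most $n$ rows is*
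$$\Theta\Big(n+v_K(n\log b)+n\sqrt{(\log b)/\lambda}\Big).$$
*For $K=1$ this is $\Theta\big(n\sqrt{\log b}+n\log b/\log(n\log b)\big)$.*

*Proof.* For the upper bound, apply Proposition 5 to the constraint $\mathbf x=R^T\mathbf z$.

Let $h$ be the maximum. The data $R=bI$ give $h\ge n$ and $h\ge v_K(n\log b)$ by Part 2. There are $b^{n(n-1)/2}\ge b^{n^2/4}$ Hermite bases with all diagonal entries equal to $b$. The counting bound (4) in the appendix gives $4\lambda h^2\ge2\lambda h(n+h)\ge(n^2\log b)/4$, which supplies the last term. ∎

### 5.2 Discussion

**Both ends of Part 1 occur.** If $R$ is a Sylvester matrix of order $n\ge2$, the model $[I\mid-R^T]$ has $h=n$ and $K=1$, while $\kappa_n=\sqrt n$. So the lower bound is attained.

At the other end, suppose that $c=0$ and that the detected particles represent all $\tau$ classes of $\mathbb Z^n/L$. Then $Q$ has at least $\tau$ distinct columns, and by (1) below we may assume it has at most $h$ rows. Hence $(2K+1)^h\ge\tau$, and $K\ge\kappa_h/3$. So the upper bound is optimal up to an absolute constant.

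**The whole Smith form matters.** Take $K=1$, $c=0$ and $\tau=n^n$. The data $R=nI$ need $\Theta(n)$ hidden particles. Most lattices with Smith entries $1,\dots,1,n^n$ need $\Theta(n\sqrt{\log n})$. With unbounded quantum numbers the comparison is reversed: the first needs $n$ hidden particles and the second needs one.

## 6 Conclusion and Future Work

The Smith Normal Form does more than signal the presence of hidden particles. Together with the sizes of the laws on the detected particles, it governs the exchange between hidden particles and quantum numbers. Theorem 3 describes this exchange for each data set up to a polynomial factor in the quantum numbers. It also gives the worst-case order of $c+h_K$ for every $K$.

Three questions remain. (1) We have not determined the leading constant when the counting term dominates. (2) When $c$ is much larger than $h_K$, Part 3 does not give the order of $h_K$ itself. (3) Our bounds concern quantum numbers, and they do not limit how many copies of a hidden particle take part in a reaction.

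## Appendix: Proof of Theorem 3

### A.1 The Lower Bounds in Parts 1 and 2

Let $[Q\mid H]$ be a $K$-bounded maximally strict model with $h$ hidden particles. Deleting a row that depends linearly on the others does not change the allowed reactions. So assume that its $q$ rows are independent, and let $k\le h$ be the rank of $H$.

The map $\mathbf x\mapsto Q\mathbf x$ embeds $\mathbb Z^n/L$ in $\mathbb Z^q/H\mathbb Z^h$. The torsion subgroup of the latter is generated by $k$ elements, and its order $\delta$ is the gcd of the $k\times k$ minors of $H$. The torsion subgroup of $\mathbb Z^n/L$ needs $d$ generators and has order $\tau$. Thus $d\le k\le h$ and $\tau\mid\delta$. Together with the Smith model, this proves the first sentence of Part 1.

The rational span of $L$ is $\{\mathbf x:Q\mathbf x\in H\mathbb Q^h\}$. So the null space of $R$ consists of the vectors $Q^T\mathbf y$ with $H^T\mathbf y=\mathbf 0$. The map $\mathbf y\mapsto Q^T\mathbf y$ is injective on such $\mathbf y$, because the rows are independent. Therefore
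$$q=c+k\le c+h.\tag{1}$$

Choose a $k\times k$ submatrix $H_0$ of $H$ with the largest absolute determinant $D_0$. Then $D_0\le(K\sqrt h)^h$. Place it in the first $k$ rows, and let $H_1$ be the $c\times k$ matrix below it. By Cramer's rule and maximality, all entries of $H_1H_0^{-1}$ have absolute value at most 1.

Let $\mathcal Y$ be the lattice of row vectors $\mathbf y'\in\mathbb Z^c$ for which $\mathbf y'H_1H_0^{-1}$ is integral. Its index equals the index of $intspan(H_0)$ in the lattice generated by the rows of $H_0$ and $H_1$. The latter lattice has index in $\mathbb Z^k$ equal to a gcd of $k\times k$ minors of $H$, which is a multiple of $\delta$. So $\mathcal Y$ has index at most $D_0/\tau$.

For $\mathbf y'\in\mathcal Y$, the integer row vector $(-\mathbf y'H_1H_0^{-1},\mathbf y')$ annihilates the $k$ chosen columns, and hence all of $H$. Its product with $Q$ is an integer null vector of $R$ of norm at most $Kc(h+1)\|\mathbf y'\|$, and this correspondence is injective.

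Let $\nu_1\ge\dots\ge\nu_c\ge1$ be the successive minima of $\mathcal Y$. Then $\mu_i\le Kc(h+1)\nu_i$, and Minkowski's theorem gives $\nu_1\cdots\nu_j\le D_0/\tau$. Hence
$$\tau\mu_1\cdots\mu_j\le(K\sqrt h)^h\,\big(Kc(h+1)\big)^j\qquad(0\le j\le c).\tag{2}$$

This is the lower bound in Part 1. For Part 2, take $j=c$ and use $c(h+1)\le(c+h)^2$. We get $\Delta\le(K\sqrt{h+4c})^{h+4c}$, so $v\le h+4c$. ∎

### A.2 Proposition 4 and the Upper Bound in Part 1

*Proof of Proposition 4.* Write $A_i=\alpha_1\cdots\alpha_i$ and $B_j=\beta_1\cdots\beta_j$, with $A_0=B_0=1$ and $P=A_k=B_l$. Denote the standard basis of $\mathbb Z^{k+l}$ by $\mathbf u_1,\dots,\mathbf u_k,\mathbf f_1,\dots,\mathbf f_l$, and put $\mathbf u_{k+1}=\mathbf 0$. Define
$$\mathbf a_i=\alpha_i\mathbf u_i-\mathbf u_{i+1}-\sum_{j:\,A_{i-1}<B_j\le A_i}\frac{A_i}{B_j}\mathbf f_j .$$
These vectors are integral, because all the numbers involved are powers of two. They satisfy $\|\mathbf a_i\|\le\alpha_i$.

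For a power of two $a$, put
$$\mathbf g(a)=\sum_{j:\,B_j>a}\frac a{B_j}\mathbf f_j .$$
Let $F$ be the lattice generated by the $\mathbf f_j$. Then $\mathbf g(a)\equiv a\,\mathbf g(1)$ modulo $F$.

Define a linear map $\varphi$ by $\varphi(\mathbf f_j)=\mathbf f_j$ and $\varphi(\mathbf u_i)=\mathbf g(A_{i-1})$. Substitution shows that $\varphi(\mathbf a_i)=\mathbf 0$. The image of $\mathbb Z^{k+l}$ is $\Gamma=F+\mathbb Z\,\mathbf g(1)$, and $F$ has index $P$ in $\Gamma$.

The $\mathbf a_i$ and $\mathbf f_j$ form a triangular system, so they generate a sublattice of index $P$ in $\mathbb Z^{k+l}$. The quotient maps onto $\Gamma/F$, which has the same order, so this map is a bijection. Any integer vector in the kernel of $\varphi$ therefore lies in that sublattice. Its $F$-part must vanish, since $\varphi$ is the identity on $F$. Thus the $\mathbf a_i$ are a basis of the integer kernel.

Put $\mathbf g_j=\mathbf g(B_{j-1})\in\Gamma$ and $\mathbf g_{l+1}=\mathbf 0$. We have $\mathbf g_1=\mathbf g(1)$ and $\beta_j\mathbf g_j=\mathbf f_j+\mathbf g_{j+1}$. So $\mathbf g_1,\dots,\mathbf g_l$ generate $\Gamma$, which has rank $l$, and they form a basis of it.

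Choose integer vectors $\mathbf p_j$ with $\varphi(\mathbf p_j)=\mathbf g_j$. A basis of the kernel together with preimages of a basis of the image is a basis of $\mathbb Z^{k+l}$, so $V$ is unimodular. Since $\varphi(\mathbf g_j)=\mathbf g_j$, the difference $\mathbf p_j-\mathbf g_j$ lies in the rational span of the $\mathbf a_i$.

It remains to check the last bound.

- On a coordinate $\mathbf u_i$, the sum $\sum|\mathbf a_{i'}|/\alpha_{i'}$ is at most $3/2$, and every $\mathbf g_j$ vanishes.
- A coordinate $\mathbf f_t$ occurs in exactly one $\mathbf a_i$, where it contributes $A_{i-1}/B_t\le1/2$. On this coordinate, $\sum_j\beta_j|\mathbf g_j|=\sum_{j\le t}B_j/B_t<2$.

In both cases the total is at most $9/2$. ∎

*Correctness of Algorithm 1.* Suppose that some row is heavy, and that exactly $j$ rows of $Q_0$ are heavy. By definition $\tau\mu_1\cdots\mu_j\le\kappa^{h+j}$. The hidden rows that are neither light nor heavy have norms greater than $\kappa$. Dropping their factors from this inequality gives
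$$\prod_{\text{heavy}}\frac{w}{\kappa}\le\prod_{\text{light}}\frac{\kappa}{\sigma}.$$
So Step 4 is possible: start with the least power of two $\alpha_i\ge\kappa/\sigma_i$, and lower exponents until the products agree.

Unimodular row operations preserve the allowed reactions. So does adding an integer multiple of a hidden column to another column. The output is therefore maximally strict.

The columns $\sigma_i\mathbf a_i$ vanish outside the selected rows. Hence the other rows never change, and their norms are below $2\kappa$. The columns $\sigma_i\mathbf a_i$ have norm at most $\sigma_i\alpha_i<2\kappa$.

In Step 6 we have $|y_j|\le w_j<2\kappa\beta_j$ and, after rounding, $|t_i|\sigma_i<\kappa/\alpha_i$. By Proposition 4, the selected entries of each remaining column are at most $9\kappa/2$ in absolute value. ∎

### A.3 Proof of Proposition 5

Multiplication by $K+1$ takes two assignments: copy the variable, then add $K$ times the original to the copy.

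For each input $x_i$, compute $(K+1)^kx_i$ for $1\le k\le\lfloor(\log w_i)/\lambda\rfloor$. Expanding the entries of $C$ in base $K+1$ expresses each output as a $K$-bounded combination of these variables and the inputs. Thus
$$\rho(C)\le2D/\lambda.\tag{3}$$
This proves the proposition when $D/\lambda\le N$. Assume from now on that $D/\lambda>N$, and put $S=\sqrt{ND/\lambda}\ge N$.

Let $a\ge2$ be a power of two, and put $M=K^2a$. Let $\ell_i=\lfloor\log w_i/\log M\rfloor$ and $t=\sum\ell_i\le D/\log M$. We compute the $t$ variables $x_{i,k}=M^kx_i$, for $1\le k\le\ell_i$, all at once.

Put $x_{i,0}=x_i$. Let $\boldsymbol\xi'$ list the $t$ new variables $x_{i,k}$, and let $\boldsymbol\xi$ list their predecessors $x_{i,k-1}$ in the same order. Let $W$ consist of the first $t$ columns of a block diagonal matrix with $\lceil t/a\rceil$ Sylvester blocks of order $a$. Then $W^TW=aI$. Impose
$$\mathbf u=KW\boldsymbol\xi,\qquad\boldsymbol\xi'=KW^T\mathbf u .$$
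These are at most $2t+a$ equations, all $K$-bounded, in equally many unknowns. The coefficient block of $\mathbf u$ in the first group is the identity. Eliminating $\mathbf u$ leaves the unit triangular system $x_{i,k}=Mx_{i,k-1}$. So the coefficient matrix of the unknowns is unimodular, as a program requires.

Each output is a combination of the $x_{i,k}$ with coefficients of absolute value less than $M$. Expand these coefficients in base $K+1$. This takes at most $\lceil(\log M)/\lambda\rceil\le3+(\log a)/\lambda$ digits. Horner's rule evaluates the output with two assignments per digit position, and appending assignments preserves unimodularity. Hence
$$\rho(C)\le\frac{2D}{\log(K^2a)}+a+6N+\frac{2N\log a}{\lambda}.$$

Put $\theta=\sqrt{D\lambda/N}>1$ and $v=v_K(D)\ge1$. Choose $a$ to be the least power of two with
$$a\ge2\qquad\text{and}\qquad a\ge\min\{2^\theta,\;v/\log(v+1)\}.$$
Then $\log a\le\theta+1$, so the last two terms total at most $8N+2S\le10S$. Also $a\le2+2v/\log(v+1)=o(v)$.

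If $a\ge2^\theta$, the first term is at most $2D/\theta=2S$. Otherwise $a\ge v/\log(v+1)$. Since $2D\le v\log(K^2v)$, the first term is then at most
$$v\left(1+\frac{\log\log(v+1)}{\log a}\right)=(1+o(1))v,$$
uniformly in $K$. ∎

### A.4 The Upper Bound in Part 3

Large Smith entries that are close to one another carry little information. The next two lemmas exploit this.

**Lemma 8** *For all integers $s,N\ge1$, we have $\rho(sI_N)=O(N+v_K(N\log s))$.*

*Proof.* Assume $s\ge2$, and put $D=N\log s$ and $u=v_K(D)$. Then $D\le u\log(K\sqrt u)\le u\lambda(1+\log u)$. If $N\le\sqrt u$, then $\sqrt{ND/\lambda}=O(u)$, and Proposition 5 suffices.

Otherwise $D\le u\log(KN)$. Put $M=\lfloor\sqrt N\rfloor$. If $M\le K+1$, then $D=O(u\lambda)$, and (3) suffices.

If $M>K+1$, then $N<M^3$ and $D\le4u\log M$. For each $1\le a\le M$, Section 2 supplies a 1-bounded matrix of order at most $a^2\le N$ whose Gram matrix is $aI$. Repeat it along the diagonal and keep $N$ columns. This gives a 1-bounded matrix $W$ with at most $2N$ rows and $W^TW=aI_N$.

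Applying $W$ and then $W^T$ multiplies an $N$-vector by $a$ in at most $3N$ assignments. Horner's rule for $s$ in base $M$ therefore uses $O(N(1+\log s/\log M))=O(N+u)$ assignments. ∎

**Lemma 9** *Let $\Lambda=V\,\mathrm{diag}(t_1,\dots,t_N)\,\mathbb Z^N$, with $V$ unimodular and each $t_i$ a positive divisor or multiple of an integer $s\ge1$. Put $D=\sum|\log(t_i/s)|$. Then some $K$-bounded model allows exactly $\Lambda$ and has*
$$O\big(N+v_K(N\log s)+v_K(D)+\sqrt{ND/\lambda}\big)$$
*hidden particles.*

*Proof.* Let $\Lambda_1=V\,\mathrm{diag}(\max\{t_i/s,1\})\,\mathbb Z^N$. Then $s\Lambda_1\subseteq\Lambda\subseteq\Lambda_1$. Both $[\mathbb Z^N:\Lambda_1]$ and $[\Lambda:s\Lambda_1]$ are at most $2^D$.

Let $C_1$ be the Hermite basis of $\Lambda_1$, and put $\Lambda_2=C_1^{-1}\Lambda\subseteq\mathbb Z^N$. The lattice $s^{-1}\Lambda_2$ contains $\mathbb Z^N$ with index at most $2^D$. So its dual is a sublattice of $\mathbb Z^N$ of the same index. Let $C_2$ be the Hermite basis of this dual.

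Now $\mathbf y\in\Lambda_2$ if and only if $C_2^T\mathbf y\in s\mathbb Z^N$. Hence $\mathbf x\in\Lambda$ if and only if there are integer vectors $\mathbf y,\mathbf y',\mathbf z$ with
$$\mathbf x=C_1\mathbf y,\qquad\mathbf y'=C_2^T\mathbf y,\qquad\mathbf y'=s\mathbf z .$$
The row norms of each Hermite basis have product at most $2^D$. Apply Proposition 5 to $C_1^T$ and $C_2^T$, and Lemma 8 to the last constraint. ∎

We now prove the bound. Suppose first that $c+d\le n/2$. Then at least $n/2$ Smith entries equal 1, so $E\ge(n/2)\log\Delta$. The minimum in Part 2 is at most $2e$, and the bound follows.

Suppose instead that $c+d>n/2$. Since $\sqrt{E/\lambda}\le n+e$, it is enough to use
$$T=O\big(n+v+\sqrt{E/\lambda}\big)$$
hidden particles. Let $\bar L$ be the integer kernel of $Q_0$, which is the saturation of $L$. By Proposition 5, applied to $Q_0^T$, the constraint $\mathbf x\in\bar L$ costs $O(T)$ hidden particles.

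*Step 1: coordinates on $\bar L$.* We find an injective homomorphism $\Phi:\bar L\to\mathbb Z^N$, with $N\le7r$ and saturated image, such that the constraint $\mathbf y=\Phi\mathbf x$ costs $O(T)$ hidden particles.

Choose $c$ independent columns of $Q_0$, and let $\pi$ be the projection onto the other $r$ coordinates. It is injective on $\bar L$. The index $J$ of $\pi(\bar L)$ in $\mathbb Z^r$ is at most the absolute determinant of the chosen columns, so $J\le c^{c/2}\mu$. In particular, $v_K(\log J)\le c+v$.

Suppose that $\log J>2^r$. Let $C_0$ be the Hermite basis of $\pi(\bar L)$, and take $\Phi=C_0^{-1}\pi$. The constraint is $\pi\mathbf x=C_0\mathbf y$. If $\log\mu\ge n\log n$, then $r\log J\le2n\log\mu\le2E$. Otherwise $2^r<\log J<2n\log n$, so $r\log J=O(n^2)$. In both cases Proposition 5 gives $\rho(C_0)=O(T)$.

Suppose that $\log J\le2^r$. Let $\Phi$ consist of $\pi$ and $6r$ independent uniformly random rows from $\{0,1\}^n$. This matrix is 1-bounded. Its image on $\bar L$ is saturated if it is injective on $\bar L/p\bar L$ for every prime $p$, and we check this one prime at a time, as in [Eberly *et al.*, 2000]. For $p\nmid J$, the projection $\pi$ is already injective.

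For $p\mid J$, the space $\bar L/p\bar L$ is an $r$-dimensional subspace of $\mathbb F_p^n$, because $\bar L$ is saturated. While the common kernel of the random rows on this space is nonzero, each new row lowers its dimension with probability at least $1/2$. So the probability of failure is at most
$$\Pr[\mathrm{Bin}(6r,1/2)<r]\le2^r(3/4)^{6r}<2^{-r}.$$
At most $\log J\le2^r$ primes divide $J$, so some choice of rows works for all of them.

*Step 2: the sublattice $L$.* Let $s=s_{\lceil r/2\rceil}$. The Smith basis vectors $\mathbf b_1,\dots,\mathbf b_r$ form a basis of $\bar L$. Their images under $\Phi$ extend to a basis of $\mathbb Z^N$, since $\Phi(\bar L)$ is saturated. Multiply the first $r$ vectors of this basis by $s_1,\dots,s_r$ and the others by $s$. Let $\Lambda$ be the lattice they generate. Then
$$\mathbf x\in L\iff\mathbf x\in\bar L\text{ and }\Phi\mathbf x\in\Lambda .$$

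Apply Lemma 9 to $\Lambda$, with $D=\sum_{i\le r}|\log(s_i/s)|$. At least $r/2$ of the Smith entries are at least $s$, so $r\log s\le2\log\tau$. Consequently $N\log s\le14\log\tau$ and $D\le3\log\tau$. By subadditivity, $v_K(N\log s)+v_K(D)=O(v)$.

Since $\log s$ is a median of the numbers $\log s_i$, we have $D\le\sum_i|\log(s_i/s_j)|$ for every $j$. Summing over $j$ gives $rD\le2E$, so $ND\le14E$. Lemma 9 therefore costs $O(T)$ hidden particles. ∎

### A.5 The Lower Bound in Part 3

Consider lattices of rank $n-c$ in $\mathbb Z^n$ with $h_K\le h$. By (1), each has a model with at most $c+h$ rows. Pad this model with zeros to size $(c+h)\times(n+h)$. The number of such lattices is thus at most
$$(2K+1)^{(c+h)(n+h)}\le2^{2\lambda(c+h)(n+h)}.\tag{4}$$

We compare this with the number of lattices that have the prescribed Smith entries and parameter at most $\mu$.

*Sublattices of a given saturation.* Identify a saturated lattice of rank $r$ with $\mathbb Z^r$. Consider the matrices $U\,\mathrm{diag}(s_1,\dots,s_r)$, where $U$ is unit lower triangular and $0\le U_{ji}<s_j/s_i$ for $i<j$. They are distinct Hermite bases, and they all have the prescribed Smith entries. So each saturated lattice has at least $\prod_{i<j}(s_j/s_i)$ suitable sublattices, all with the same null space.

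*Saturations.* We claim that at least $\mu^{n/8}2^{-c^2/4}$ saturated lattices of rank $r$ have parameter at most $\mu$. This is trivial for $c=0$.

If $1\le c\le r$, take the laws $(1,a_1,\dots,a_r,0,\dots,0)$, with $1\le a_i\le\mu$, together with the last $c-1$ unit vectors. This gives $\mu^r\ge\mu^{n/2}$ different null spaces.

If $c>r$, then $c\ge2$ and $c>n/2$. Put $b=\lfloor\mu^{1/c}\rfloor$ and take the $c$ laws
$$x_{i+1}=bx_i+\sum_{k<i}a_{ik}x_k\qquad(1\le i\le c,\quad0\le a_{ik}<b).$$
Their norms have product $b^c\le\mu$. The solution with $x_1=1$ satisfies $x_{k+1}\ge bx_k$, and hence $\sum_{k<j}(b-1)x_k<x_j$. So this solution determines the digits $a_{ik}$ uniquely. We obtain $b^{c(c-1)/2}\ge b^{c^2/4}\ge\mu^{c/4}2^{-c^2/4}$ lattices, which proves the claim.

*Comparison.* There are thus at least $2^{E/8-c^2/4}$ lattices of the prescribed type. Let $h$ be the largest value of $h_K$ among the lattices just constructed, and put $q=c+h$. By (4),
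$$2\lambda q(n+q)\ge E/8-q^2/4,\qquad\text{so}\qquad q(n+q)\ge\frac E{18\lambda}.$$
If $q\le n$, then $q\ge E/(36n\lambda)$. Otherwise $q\ge\frac16\sqrt{E/\lambda}$. In both cases $q\ge e/36$.

By Part 2, the matrix $R$ itself satisfies $c+h_K(R)\ge\max\{c+d,\;v/4\}$. So either $R$, or a basis matrix of the lattice that attains $h$, serves as $R'$.

Finally, let $c=0$. There are at least $2^E$ lattices with the prescribed Smith entries, and all of them satisfy $h_K\ge\max\{d,v\}$. By (4), the number with $h_K\le e/8$ is at most
$$2^{2\lambda(ne/8+e^2/64)}\le2^{E/2}.$$
This proves the last sentence of Theorem 3. ∎
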